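# The Price of Determinism in Online Set Cover with Set Requests

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online set cover with set requests, introduced by Bhawalkar, Gollapudi and Panigrahi, subsets of $n$ resources arrive online and must be covered using $m$ capacitated facilities. The known algorithm is randomized. We ask whether randomness can be removed at no loss, as it can from the standard algorithm for online set cover. It cannot. For $n=m$, unit costs and polynomially many requests, randomization achieves cost ratio $O(\log^2 m)$ with poly-logarithmic congestion. We show that every deterministic algorithm with poly-logarithmic congestion has cost ratio $\Omega(\log^3 m/(\log\log m)^4)$, whatever its running time.

The third logarithm is the right answer. For unit costs, we give a deterministic algorithm with cost ratio $O(\log^2 m\log n)$ and congestion $O(\log m\log n)$ for any number of requests. Arbitrary costs increase the cost ratio by a factor of $O(\log m)$. With soft capacities, we obtain ratio $O(\log^2 m\log n)$ for arbitrary costs. The first algorithm runs in polynomial time given a precomputed table; the second takes exponential time.

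**Keywords and phrases** Online Algorithms, Set Cover, Derandomization

## 1 Introduction

Many online covering algorithms maintain a fractional solution and round it randomly. When the set system is known in advance, the rounding can often be made deterministic at little or no cost. Alon *et al.* [2] did this for online set cover, obtaining a ratio of $O(\log m\log n)$; see [13, 14] for essentially matching lower bounds against randomized algorithms. Bienkowski, Feldkord and Schmidt [7] did it for non-metric facility location. In this paper, we show that the situation changes when a request consists of several elements that can share one unit of capacity.

We study the Cover-SetReq problem of Bhawalkar, Gollapudi and Panigrahi [6]. The offline input is a set $U$ of $n\ge2$ *resources*, $m\ge 2$ *facilities* $S_1,\dots,S_m\subseteq U$ with costs $c_j>0$ and integer capacities $t_j\geq1$, and a cost bound $\mathbf C$. Requests $R_1,\dots,R_k\subseteq U$ arrive online. Each must be assigned at once to a collection of open facilities whose union contains it. Opening facility $j$ costs $c_j$. Its *congestion* is the number of requests assigned to it divided by $t_j$.

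We are promised a solution OPT with cost at most $\mathbf C$ and congestion at most 1. An algorithm has competitive ratio $(\alpha,\beta)$ if its cost is at most $\alpha\mathbf C$ and every congestion is at most $\beta$. The randomized algorithm of [6] achieves
$$\alpha=O(\log(mn)\log(kmn)),\qquad \beta=O(\log n\,(\log m+\log\log n)\log(kmn)).\tag{1}$$

The derandomizations in [2, 7] keep track of every possible request, and here there are $2^n$ of these. To our knowledge, no deterministic algorithm with poly-logarithmic ratios was known. Our first result provides one. Logarithms are binary, and $\kappa=1+\log\min\{m,c_{\max}/c_{\min}\}$, so that $\kappa=1$ for equal costs.

▶ **Theorem 1.** *There is a deterministic online algorithm for* Cover-SetReq *with $\alpha=O(\kappa\log^2m\log n)$ and $\beta=O(\log m\log n)$. It runs in polynomial time given a valid table of $m$ integers, where validity depends only on the offline input. A valid table can be found by exhaustive search, and a randomly drawn table is valid with probability at least $1-1/m$.*

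The congestion improves on (1), and neither ratio depends on $k$. (The need for that dependence was left open in [6].) For polynomial $k$, however, the cost has an extra logarithm even when $\kappa=1$. Our main result is that this logarithm is unavoidable.

▶ **Theorem 2.** *There is an absolute constant $K$ with the following property. Let $m,n\ge4$, $\beta\ge1$ and $\lambda=\log(\beta\log m\log n)$ satisfy $\log m\ge K\lambda^2$ and $\log n\ge K\lambda$. Then every deterministic online algorithm for* Cover-SetReq *with competitive ratio $(\alpha,\beta)$ has*
$$\alpha=\Omega\!\left(\frac{\log^2m\,\log n}{\lambda^4}\right).$$
*This holds with unit costs, equal capacities, and at most $m$ requests, each of size $2^{O(\lambda)}$.*

Suppose that $m$ and $n$ are polynomially related and $\beta$ is poly-logarithmic. Then Theorems 1 and 2 match for unit costs, up to a factor of $O((\log\log m)^4)$. On the same instances, (1) gives $\alpha=O(\log^2m)$. Randomization therefore saves almost a full logarithm, although the set system is known in advance. The previous lower bounds on cost were inherited from online set cover and do not exceed $O(\log m\log n)$.

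With *soft capacities*, copies of a facility may be bought, so that serving $\ell$ requests by facility $j$ costs $c_j\lceil \ell/t_j\rceil$. Cost is then the only objective, and the factor $\kappa$ disappears.

▶ **Theorem 3.** *With soft capacities and arbitrary costs, there is a deterministic, exponential-time, $O(\log^2m\log n)$-competitive algorithm. Under the hypotheses of Theorem 2 with $\beta=1$, every deterministic algorithm has ratio $\Omega(\log^2m\log n/\lambda^4)$.*

**Our Techniques.** The algorithm covers each request greedily, using prices that grow exponentially with congestion as in Aspnes *et al.* [3]. The dual solution indicates which closed facilities would have helped. We group these facilities into sets with short *names*, and let the opening rule see the requests only through a short list of names. A union bound over all lists then shows that one table of thresholds works for all request sequences.

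Description length is used in a similar way in adaptive data analysis [10]. The names come from multiplicative weights approximation, as in Hardt and Rothblum [11]. One entropy potential pays for all levels of accuracy, a device that appears in the work of Burstein, Iosevich and Krause [8] on restricted isometries.

For the lower bound, we let a request list the hash values of a union of lines over a small field. A facility on one of these lines covers the whole request, while any other facility covers very little of it. Capacities then force the algorithm to solve a hitting set problem with many more constraints than there are resources. We combine this with the binary tree amplification of [13, 14] and with a lower bound on $\varepsilon$-nets for lines.

In the real plane, such net bounds were proved by Alon [1], improved using random point sets and containers [5, 4], and made optimal by Hoshen and Samotij [12]. We need a version over a field whose size can be poly-logarithmic in the number of points. We prove it directly, borrowing the ideas of random point sets and fingerprints from [5, 4].

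**Roadmap.** Section 2 describes the algorithm, and Section 3 proves Theorem 1. Section 4 constructs the point set used in Section 5 to prove the lower bounds. The algorithm for soft capacities is in Appendix A.

## 2 Description of the Algorithm

**The Offline Pre-processing Phase.** Discard the facilities that cost more than $\mathbf C$, keeping $m$ as an upper bound on their number. Round every other cost up to a number $2^a\mathbf C/m$ with integer $a\ge0$. Now $\mathbf C/m\le c_j\le2\mathbf C$, and OPT costs at most $3\mathbf C$. The facilities of cost $c$ form *class* $c$, and there are at most $\kappa+1$ classes.

Put $w_j=c_j/t_j$, and number the facilities in non-decreasing order of $w_j$. Let $\mathcal H_n$ be the $n$th harmonic number, and set
$$J=\lceil\log m\rceil,\qquad b=\lceil 8\ln n+6\rceil,\qquad \eta=1/(4\mathcal H_n).$$
The *table* assigns a threshold $\tau_j\in\{0,\dots,J\}$ to each facility. We define validity in Section 3.

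**Prices and Duals.** Let $\ell_j$ be the number of requests assigned to facility $j$ so far. When a request arrives, the *price* of $j$ is
$$p_j=\begin{cases}w_j(1+\eta/t_j)^{\ell_j}&\text{if $j$ is open,}\\ c_j&\text{if $j$ is closed.}\end{cases}$$
For a vector $\pi$ on $U$, write $\pi(S)=\sum_{u\in S}\pi(u)$. By the dual fitting analysis of Chvátal [9], the greedy algorithm for a request $R$ returns a cover $\mathbf T$ and a vector $\pi\ge0$ supported on $R$ such that
$$\pi(S_j)\le p_j\ \text{ for all }j,\qquad \sum_{j\in\mathbf T}p_j\le\mathcal H_n\,\pi(U).\tag{2}$$
We ignore empty requests, so $\pi(U)>0$. Facility $j$ is *heavy* for this request if $\pi(S_j)\ge64w_j$ and $\pi(S_j)\ge\pi(U)/(4m)$.

**Definition of the Named Sets.** Let $\mu=\pi/\pi(U)$. We approximate $\mu$ by a positive vector $\nu$, initially equal to $1/n$ everywhere. There are stages $s=0,\dots,J+4$. In stage $s$, we make the following *corrections* for as long as one applies.

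- $(+j)$: if $\mu(S_j)\ge\max\{2^{-s},4\nu(S_j)\}$, double $\nu$ on $S_j$.
- $(-j)$: if $\nu(S_j)\ge\max\{2^{-s},4\mu(S_j)\}$, halve $\nu$ on $S_j$.

The vector $\nu$ is neither normalized nor reset between stages. Facility $j$ is *detected* in stage $s$ if $\nu(S_j)\ge2^{-s}$ when that stage ends. Put $\delta_s=2^{-s}\pi(U)$, and define the disjoint sets
$$Q_s=\{j:\ j\text{ is first detected in stage }s\text{, and }w_j\le\delta_s/8\}.$$

The *name* $\sigma_s$ of $Q_s$ lists the corrections of stages $0,\dots,s$, with a separator after each stage. It ends with a special symbol giving the number of facilities with $w_j\le\delta_s/8$. The alphabet has at most $3m+2\le4m$ symbols.

Replaying a name recovers its set from the offline input alone, without knowledge of $\pi$ or the table. We call every word of this format a name, and associate a set with it in the same way. A concatenation of names has a unique parsing.

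**Online Updates.** Each facility has a counter $h_j$, initially 0, and a weight $\omega_j$, initially 1. Each class has a *transcript* $z_c$, initially empty. Let $W_c=1+\sum_{j:c_j=c}\omega_j$. We open the facilities with $\tau_j=0$ at the start, and run Algorithm 1 on each request.

**Algorithm 1** Serving a Single Request

1. Compute $\mathbf T$ and $\pi$ as in (2). Open the closed facilities in $\mathbf T$, and assign the request to $\mathbf T$.
2. Compute the triples $(Q_s,\delta_s,\sigma_s)$.
3. For each stage $s$ and class $c$, let $Q$ be the part of $Q_s$ in class $c$, and test whether
$$\frac{\sum_{j\in Q}\omega_j}{W_c}\ \ge\ \frac{c\,|\sigma_s|}{200\,b\,\mathbf C}.$$
   - If so, *accept*: append $\sigma_s$ to $z_c$, and for each $j\in Q$, increment $h_j$ and halve $\omega_j$.
   - Otherwise, *reject*: for each $j\in Q$, multiply $\omega_j$ by $1+\min\{1,\delta_s/c\}$.
4. Open every facility with $h_j\ge\tau_j$.

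Each counter increases at most once per request, and $z_c$ determines all the counters in class $c$.

## 3 Analysis of the Algorithm

We first bound the lengths of the names, then the total dual value, and finally the cost incurred by the thresholds.

▶ **Lemma 4.** *The named sets are computed using $O(m\log n)$ corrections, and they have the following properties.*

*(a) If $j\in Q_s$, then $\pi(S_j)>\delta_s/4\ge2w_j$.*

*(b) Every heavy facility $j$ belongs to some $Q_s$ with $\delta_s\ge\pi(S_j)/8$.*

*(c) $\sum_s\delta_s|\sigma_s|\le b\,\pi(U)$.*

**Proof.** Consider the potential
$$\sum_{u\in U}\Big(\mu(u)\ln\frac{\mu(u)}{\nu(u)}-\mu(u)+\nu(u)\Big).$$
It is non-negative and initially at most $\ln n$. Correction $(+j)$ lowers it by $\mu(S_j)\ln2-\nu(S_j)$, and correction $(-j)$ lowers it by $\nu(S_j)/2-\mu(S_j)\ln2$. In stage $s$, either decrease is at least $2^{-s}/4$. If stage $s$ makes $u_s$ corrections, then $\sum_s2^{-s}u_s\le4\ln n$. This bounds the number of corrections. Since $|\sigma_s|=u_0+\dots+u_s+s+2$, it also gives $\sum_s2^{-s}|\sigma_s|\le8\ln n+6$, which proves (c).

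If $j$ is detected in stage $s$, then $(-j)$ does not apply at the end of that stage. Hence $4\mu(S_j)>\nu(S_j)\ge2^{-s}$, which proves (a).

Let $j$ be heavy, and let $s'$ be the least integer with $4\cdot2^{-s'}\le\mu(S_j)$. Then $2\le s'\le J+4$ and $2^{-s'}>\mu(S_j)/8$. At the end of stage $s'$, correction $(+j)$ does not apply, so $\nu(S_j)>\mu(S_j)/4\ge2^{-s'}$. Thus $j$ is first detected in a stage $s\le s'$. We have $\delta_s\ge\pi(S_j)/8\ge8w_j$, which proves (b). ◀

**The Total Dual Value.** Let $\pi_i$ be the dual vector for request $R_i$. Using the final loads $\ell_j$, define
$$D=\sum_i\pi_i(U),\qquad \Lambda=\ln(m+1)+\frac{D}{200\,\mathbf C},\qquad \Gamma=\sum_jc_j\big((1+\eta/t_j)^{\ell_j}-1\big).$$
An assignment to facility $j$ raises its term in $\Gamma$ by at most $\eta p_j$. Therefore (2) gives
$$\Gamma\le D/4.\tag{3}$$

▶ **Lemma 5.** *Every class satisfies $c\,|z_c|\le400\,b\,\mathbf C\Lambda$. For every facility $j$, the sum of $\pi_i(S_j)$ over the requests for which $j$ is heavy and closed on arrival is at most $16c_j(J+\Lambda)$.*

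**Proof.** A rejection raises $\ln W_c$ by at most
$$\frac{\delta_s}{c}\cdot\frac{c|\sigma_s|}{200\,b\,\mathbf C}.$$
By Lemma 4(c), the initial value of $\ln W_c$ and all its increases add up to at most $\Lambda$. An acceptance lowers $\ln W_c$ by at least $c|\sigma_s|/(400\,b\,\mathbf C)$. Since $W_c\ge1$, the first claim follows.

Now consider the moment just after the last request at whose arrival $j$ is closed. At this moment $h_j\le\tau_j\le J$. Give each set $Q_s\ni j$ seen so far the value $\rho=\min\{1,\delta_s/c_j\}$.

The sets accepted by the class of $j$ have total value at most $h_j$. If the rejected sets have total value $y$, then $1+\rho\ge2^\rho$ gives $2^{y-h_j}\le\omega_j\le e^\Lambda$. So the total value of all these sets is at most $2J+2\Lambda$.

If $j$ is heavy and closed on arrival, then $\pi_i(S_j)\le c_j$ by (2). By Lemma 4(b), this request supplies a set containing $j$ of value at least $\pi_i(S_j)/(8c_j)$. The second claim follows. ◀

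▶ **Lemma 6.** *$D=O(\mathbf C\log m)$.*

**Proof.** Let $\mathrm{OPT}(R_i)$ be the cover of $R_i$ in OPT. Then $D\le\sum_i\sum_{j\in\mathrm{OPT}(R_i)}\pi_i(S_j)$, and facility $j$ occurs at most $t_j$ times in this sum. Every term belongs to at least one of four categories.

1. Facility $j$ is open on arrival. By (2) and (3), these terms total at most $\sum_{j\in\mathrm{OPT}}c_j(1+\eta/t_j)^{\ell_j}\le3\mathbf C+D/4$.
2. $\pi_i(S_j)<64w_j$. These terms total at most $192\,\mathbf C$.
3. $\pi_i(S_j)<\pi_i(U)/(4m)$. These terms total at most $D/4$.
4. Facility $j$ is heavy and closed on arrival. By Lemma 5, these terms total at most $48\,\mathbf C(J+\Lambda)\le O(\mathbf C\log m)+D/4$.

Hence $D\le O(\mathbf C\log m)+3D/4$. ◀

▶ **Corollary 7.** *Every facility has congestion $O(\log m\log n)$.*

**Proof.** By (3) and $c_j\ge\mathbf C/m$, we have $2^{\eta\ell_j/t_j}\le(1+\eta/t_j)^{\ell_j}\le1+D/(4c_j)=O(m\log m)$. ◀

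**Choosing the Table.** Let $z$ be any concatenation of names, and let $h_j(z)$ count those whose sets contain $j$. Among the facilities of class $c$, let $X_c(z)$ count those with $\tau_j=h_j(z)$, and let $Y_c(z)$ count those with $\tau_j<h_j(z)$. The table is *valid* if
$$(3/2)^{X_c(z)}\,2^{-Y_c(z)}\le(8m)^{|z|+2}\qquad\text{for all $c$ and $z$}.\tag{4}$$
This is automatic when $|z|\ge m$, so validity can be checked in finite time.

▶ **Lemma 8.** *Draw the thresholds independently, with $\mathbb P[\tau_j\le h]=2^{h-J}$ for $0\le h\le J$. The table is valid with probability at least $1-1/m$.*

**Proof.** We have $\mathbb P[\tau_j=0]\le1/m$, and $\mathbb P[\tau_j=h]\le\mathbb P[\tau_j<h]$ for every $h\ge1$. So, for fixed $c$ and $z$, the left side of (4) has expectation at most $(1+\frac1{2m})^m\le2$. By Markov's inequality and a union bound, the table is invalid with probability at most
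$$m\sum_{l\ge0}(4m)^l\cdot2\,(8m)^{-l-2}<1/m.\qquad◀$$

**Proof of Theorem 1.** All steps use rational arithmetic and take polynomial time. By Corollary 7 and Lemma 8, it remains to bound the cost for a valid table. Step 1 pays at most $\mathcal H_nD$ in total. The thresholds open facilities of total cost at most $\sum_cc\,(X_c(z_c)+Y_c(z_c))$.

Suppose that $j$ is counted by $Y_c(z_c)$. Its counter has passed $\tau_j$, so it was incremented during a request at whose arrival $j$ was already open. By (2) and Lemma 4(a), the price of $j$ then exceeded $2w_j$. Its term in $\Gamma$ therefore exceeds $c_j$. Hence $\sum_cc\,Y_c(z_c)\le\Gamma$.

By (4), $X_c(z_c)\le2Y_c(z_c)+O((|z_c|+1)\log m)$. Lemmas 5 and 6 give $c(|z_c|+1)=O(\mathbf C\log m\log n)$. Summing over the classes, the total cost is $O(\kappa\,\mathbf C\log^2m\log n)$. ◀

## 4 A Point Set Whose Lines Are Hard to Hit

Throughout this section, $d$ is a sufficiently large integer and $q$ is a prime power with $d^5\le q\le e^d$. Let
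$$N=q^{150d},\qquad \mathcal X=\mathbb F_q\times\mathbb F_q^{150d}.$$
A *line* is a set $\{(z,\mathbf a+z\mathbf b):z\in\mathbb F_q\}$. There are $qN$ points and $N^2$ lines. Each point lies on $N$ lines, and two distinct lines share at most one point.

▶ **Lemma 9.** *There is a set $P\subseteq\mathcal X$ with $|P|\le2dN$ such that, for every $A\subseteq P$ with $|A|\le dN/(400\ln d)$, some line avoids $A$ and contains at least $d/2$ points of $P$.*

We will show that if few lines avoid $A$, then few lines meet it only once, few meet it only twice, and so on, apart from the lines through a small exceptional set. Each step needs a union bound over $A$. For this purpose, we replace $A$ by a much smaller fingerprint.

**Fingerprints.** Put $\varepsilon_r=d^{5r}e^{-d/10}$. For $E,Y\subseteq\mathcal X$, let $\phi_{r,E}(Y)$ be 1 if $|Y|\le r$ and $Y\cap E=\emptyset$, and 0 otherwise. Its Möbius transform is
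$$\widehat\phi_{r,E}(I)=\sum_{Y\subseteq I}(-1)^{|I\setminus Y|}\phi_{r,E}(Y).$$
Thus $|\widehat\phi_{r,E}(I)|\le2^{|I|}$ and $\phi_{r,E}(Y)=\sum_{I\subseteq Y}\widehat\phi_{r,E}(I)$.

A *fingerprint* is a triple $f=(r,A',E')$ with integer $0\le r\le d$, sets $E'\subseteq A'\subseteq\mathcal X$, and $|A'|\le N/q$. It defines a function and a set:
$$G_f(v)=\frac1N\sum_{L\ni v}\ \sum_{\substack{I\subseteq (A'\cap L)\setminus\{v\}\\|I|\le15d}}q^{2|I|}\,\widehat\phi_{r,E'}(I),\qquad H_f=\{v\in\mathcal X:G_f(v)\ge4d^3\varepsilon_r\},$$
where $L$ ranges over lines. These definitions do not involve $P$.

▶ **Lemma 10.** *There is a set $P\subseteq\mathcal X$ with the following properties.*

*(i) $|P|\le2dN$.*

*(ii) The average of $5^{|P\cap L|}$ over all lines is at most $e^{5d}$.*

*(iii) At most $\varepsilon_0N^2$ lines have fewer than $d/2$ points of $P$.*

*(iv) Every fingerprint with $|H_f|\le qN/d^3$ satisfies $|P\cap H_f|\le2N/d^2$.*

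**Proof.** Include each point independently with probability $d/q$. We check that each property fails with probability $o(1)$ as $d\to\infty$.

Property (i) follows from a Chernoff bound. For a fixed line, $\mathbb E[5^{|P\cap L|}]\le e^{4d}$ and $\mathbb P[|P\cap L|<d/2]\le e^{-d/8}$, so Markov's inequality gives (ii) and (iii).

For a fixed fingerprint, (iv) fails with probability at most $\exp(-N/(3d^2))$ by a Chernoff bound. The number of fingerprints is at most $(d+1)(2eq^2)^{N/q}=\exp(O(N/d^4))$. A union bound completes the proof. ◀

Fix such a set $P$.

▶ **Lemma 11.** *Let $E\subseteq A\subseteq P$ and $0\le r\le d$, and put*
$$F(v)=\frac1N\sum_{L\ni v}\phi_{r,E}\big((A\cap L)\setminus\{v\}\big).$$
*There are a fingerprint $f=(r,A',E')$ and a set $Z$ of at most $N/d^2$ points such that $|F(v)-G_f(v)|<\varepsilon_0$ for all $v\notin Z$.*

**Proof.** Include each point of $A$ in $A'$ independently with probability $q^{-2}$. Let $E'=E\cap A'$, and define $G_f$ by the formula above. For $I\subseteq A'$, we have $\widehat\phi_{r,E'}(I)=\widehat\phi_{r,E}(I)$. Hence $\mathbb E[G_f(v)]$ is the Möbius expansion of $F(v)$ with the terms $|I|>15d$ omitted.

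The omitted terms of a line $L$ have total absolute value at most
$$2^{-15d}\sum_{I\subseteq P\cap L}4^{|I|}=2^{-15d}\,5^{|P\cap L|}.$$
A uniform line through a uniform point is a uniform line. So by (ii), the average of $|F(v)-\mathbb E[G_f(v)]|$ over $v$ is at most $2^{-15d}e^{5d}\le e^{-5d}$.

For fixed $v$, the $N$ inner sums in $G_f(v)$ are independent, because the lines through $v$ share no other point. Each has at most $q^{15d}$ terms, of absolute value at most $(2q^2)^{15d}$. The standard deviation of $G_f(v)$ is therefore at most $q^{60d}/\sqrt N=q^{-15d}\le e^{-5d}$.

It follows that the average of $|F-G_f|$ over $\mathcal X$ has expectation at most $2e^{-5d}$. Also, $\mathbb E|A'|\le2dN/q^2$. By Markov's inequality, some outcome has $|A'|\le N/q$ and average error at most $e^{-4d}$. In that outcome, at most $qNe^{-4d}/\varepsilon_0\le N/d^2$ points have error at least $\varepsilon_0$. ◀

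**Proof of Lemma 9.** By (iii), it suffices to show that more than $\varepsilon_0N^2$ lines avoid $A$. Suppose not.

We construct sets $\emptyset=E_0\subseteq E_1\subseteq\dots\subseteq E_d\subseteq A$. Call a line *$r$-sparse* if it avoids $E_r$ and has at most $r$ points of $A$. We maintain that
$$|E_r|\le3rN/d^2\quad\text{and at most $\varepsilon_rN^2$ lines are $r$-sparse.}\tag{5}$$
The case $r=0$ is our supposition.

Given $E_r$, apply Lemma 11 with $E=E_r$ to obtain $F$, $f$ and $Z$. For $v\notin A$, the value $NF(v)$ is the number of $r$-sparse lines through $v$. Hence $\sum_{v\notin A}F(v)\le\varepsilon_rqN$. Every point of $H_f\setminus(A\cup Z)$ has $F(v)\ge3d^3\varepsilon_r$, so
$$|H_f|\le |A|+|Z|+\frac{qN}{3d^3}\le\frac{qN}{d^3}.$$
Set $E_{r+1}=E_r\cup(A\cap(H_f\cup Z))$. By (iv), this adds at most $3N/d^2$ points.

Consider an $(r+1)$-sparse line that is not $r$-sparse. It has exactly $r+1$ points of $A$. Any one of them, say $v$, lies outside $H_f\cup Z$, so $F(v)\le5d^3\varepsilon_r$. Moreover, the line is counted by $NF(v)$. There are thus at most $|A|\cdot5d^3\varepsilon_rN\le5d^4\varepsilon_rN^2$ such lines. Since $1+5d^4\le d^5$, this proves (5) for $r+1$.

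Now take $r=\lfloor d/(100\ln d)\rfloor$, so that $\varepsilon_r\le e^{-d/20}<1/2$. A uniform line meets $E_r$ with probability at most $3r/d^2\le1/4$. Its expected number of points in $A$ is $|A|/N\le(r+1)/4$, so it has more than $r$ of them with probability at most $1/4$. At least half of the lines are therefore $r$-sparse, contradicting (5). ◀

## 5 The Lower Bound

**Parameters.** Assume the hypotheses of Theorem 2. Let $q$ be the power of two with $2^{5\lambda}\le q<2^{5\lambda+1}$, and set
$$d=\Big\lfloor\frac{\log m}{1200\log q}\Big\rfloor,\qquad g=\Big\lfloor\frac{\log n}{9\log q}\Big\rfloor,\qquad N=q^{150d},\qquad T=\log N.$$
If $K$ is large enough, then $g\ge1$, the integer $d$ is sufficiently large, and $d^5\le q\le e^d$. We also have $N\le m^{1/8}$ and
$$d=\Theta(\log m/\lambda),\qquad g=\Theta(\log n/\lambda),\qquad T=\Theta(\log m).$$
Take $P$ from Lemma 9, and put
$$B=\frac{dN}{400\ln d},\qquad M=\lfloor TgB\rfloor,\qquad t=\lceil M/N\rceil,\qquad\mathbf C=8N\ln t+3N.$$
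Since $t\le Tgd\le\log^2m\log n$, we have
$$M\le m,\qquad q/T\ge\beta t,\qquad \mathbf C=O(N\lambda).\tag{6}$$

**Facilities and Resources.** For a vector $\mathbf v$ over $\mathbb F_q$ and $\xi\in\mathbb F_q$, write $\mathbf v[\xi]=\sum_l v_l\xi^{l-1}$. We regard binary strings as such vectors. Two distinct vectors of the same length $l\le T$ have equal values at no more than $T$ choices of $\xi$.

A *type* is a triple $(i,(z,\mathbf v),y)\in[2g]\times P\times\{0,1\}^T$. There are $N$ identical facilities of each type, with cost 1 and capacity $t$. The number of facilities is at most $4gdN^3\le m$.

A resource is a tuple $(\xi,l,\zeta,f_1,\dots,f_{2g})$. Here $\xi,\zeta\in\mathbb F_q$, $0\le l\le T$, and each $f_i$ is either an affine function on $\mathbb F_q$ or the symbol $\bot$. The number of resources is $q^2(T+1)(q^2+1)^{2g}\le q^{9g}\le n$. Empty facilities and unused resources can be added to reach $m$ and $n$ exactly.

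A facility of type $(i,(z,\mathbf v),y)$ provides this resource if and only if
$$f_i\ne\bot,\qquad f_i(z)=\mathbf v[\xi],\qquad (y_1,\dots,y_l)[\xi]=\zeta.$$

**Requests.** A request is specified by a binary string $y^*$ of length $l\le T$, a set $I\subseteq[2g]$ of size $g$, and a line $L_i=\{(z,\mathbf a_i+z\mathbf b_i):z\in\mathbb F_q\}$ for each $i\in I$. It contains one resource for each $\xi\in\mathbb F_q$, namely $(\xi,l,y^*[\xi],f_1,\dots,f_{2g})$ with
$$f_i(z)=\mathbf a_i[\xi]+z\,\mathbf b_i[\xi]\quad(i\in I),\qquad f_i=\bot\quad(i\notin I).$$
A facility of type $(i,(z,\mathbf v),y)$ *matches* the request if $i\in I$, $(z,\mathbf v)\in L_i$, and $y^*$ is a prefix of $y$.

▶ **Lemma 12.** *A matching facility covers the request by itself. A cover with no matching facility contains at least $\beta t$ facilities.*

**Proof.** The first claim follows from the linearity of $\mathbf v\mapsto\mathbf v[\xi]$. Now take a facility that does not match. If $i\notin I$, it provides none of the requested resources. Otherwise, $\mathbf v\ne\mathbf a_i+z\mathbf b_i$ or $(y_1,\dots,y_l)\ne y^*$, so it provides at most $T$ of the $q$ resources. The second claim follows from (6). ◀

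**The Adversary.** The adversary maintains a string $y^*$, initially empty. An open facility is *live* if $y^*$ is a prefix of its string. Until $|y^*|=T$ or $M$ requests have been served, the adversary repeats the following step.

- If more than $gB$ facilities are live, append a bit to $y^*$ so that at least half of them cease to be live.
- Otherwise, choose a set $I$ of $g$ indices, each carried by at most $B$ live facilities. This is possible because there are $2g$ indices. For each $i\in I$, apply Lemma 9 to the points of the live facilities with index $i$, obtaining a line $L_i$. Issue the request specified by $y^*$, $I$ and these lines.

No open facility matches a request when it arrives. If the number of requests must be announced, the adversary announces $M$ and pads the sequence with empty requests.

▶ **Lemma 13.** *The requests have a solution with cost at most $\mathbf C$ and congestion at most 1.*

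**Proof.** Associate with each request the set $\{(i,v):i\in I,\ v\in L_i\cap P\}$. It has at least $gd/2$ elements, which is at least a $1/(8N)$ fraction of $[2g]\times P$.

Draw $\lceil8N\ln t\rceil$ independent uniform pairs from $[2g]\times P$. The expected number of requests whose sets are missed is at most $M/t\le N$. Adding one pair for each missed request, we find at most $8N\ln t+2N$ pairs that hit all the sets. Assign each request to one pair that hits its set.

Extend the final string $y^*$ to a string $y\in\{0,1\}^T$. Facilities of type $(i,v,y)$ match all the requests assigned to $(i,v)$. If there are $r$ such requests, open $\lceil r/t\rceil\le N$ of these facilities. The total cost is at most $8N\ln t+2N+M/t\le\mathbf C$. ◀

**Proof of Theorem 2.** We claim that the algorithm opens at least $M/2$ facilities.

Suppose that the adversary stops with $|y^*|=T$. Each appended bit permanently removed more than $gB/2$ open facilities from the live set, so the claim holds.

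Otherwise, $M$ requests were served. If fewer than $M/2$ facilities were opened, then more than $M/2$ requests were served without opening a facility. By Lemma 12, the total load then exceeds $\beta tM/2$. Some facility has congestion greater than $\beta$, which is a contradiction.

By Lemma 13, (6) and $\ln d\le\lambda$,
$$\alpha\ \ge\ \frac{M}{2\mathbf C}=\Omega\Big(\frac{Tgd}{\lambda\ln d}\Big)=\Omega\Big(\frac{\log^2m\log n}{\lambda^4}\Big).\qquad◀$$

The same instance with $\beta=1$ proves the lower bound in Theorem 3. Call a facility open once a copy of it has been bought. The algorithm either opens at least $M/2$ facilities or incurs total load greater than $tM/2$. In both cases it pays at least $M/2$.

## 6 Conclusion and Future Work

For unit costs, poly-logarithmic congestion and polynomially related parameters, determinism costs one logarithmic factor in Cover-SetReq, up to powers of $\log\log m$. Two questions remain. With hard capacities and arbitrary costs, our bounds also differ by the factor $\kappa=O(\log m)$, and we do not know whether it is needed. We also do not know how to construct a valid table deterministically in polynomial time.

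## A An Algorithm for Soft Capacities and Arbitrary Costs

We prove the upper bound in Theorem 3 by combining the named sets with a potential in the style of Alon *et al.* [2].

It suffices to pay $O(\mathbf C\log^2m\log n)$ given an upper bound $\mathbf C$ on the optimum. Indeed, we can compute the optimum of each prefix, round it up to a power of two, and restart whenever this value changes.

**The Algorithm.** Discard the facilities that cost more than $\mathbf C$, and leave the other costs unrounded. Use the price $w_j=c_j/t_j$ for an open facility and $c_j$ for a closed one. Perform Steps 1 and 2 of Algorithm 1, buying further copies as needed. Apart from facilities opened by the rules below, this costs at most $2\mathcal H_nD$ by (2).

By (2) and Lemma 4(a), every $j\in Q_s$ is closed on arrival and satisfies $\delta_s<4c_j$. Maintain variables $x_j$, initially $1/m$. For each $j\in Q_s$, multiply $x_j$ by $1+\delta_s/(4c_j)$, and open $j$ if $x_j\ge1$. Thus $x_j<2$ at all times.

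We also open a growing set $V$ of facilities, initially empty. Put $L=100\,\mathbf C\log(2m)$, write $c\cdot x=\sum_jc_jx_j$, and define
$$\Phi=\ln\Big(1+\sum_{\sigma:\,Q(\sigma)\cap V=\emptyset}(8m)^{-|\sigma|}\,e^{x(Q(\sigma))}\Big)+\frac{c(V)-c\cdot x}{L}.$$
Here $\sigma$ ranges over all names up to the maximum length allowed by Lemma 4, and $Q(\sigma)$ is the set named by $\sigma$. After each increase of a variable $x_j$, we add $j$ to $V$ if doing so gives the smaller value of $\Phi$.

▶ **Lemma 14.** *We have $D\le L$, and $\Phi\le2$ at all times.*

**Proof.** By Lemma 4(b), a request for which $j$ is heavy multiplies $x_j$ by at least $2^{\pi_i(S_j)/(32c_j)}$. So the heavy terms in $\sum_i\sum_{j\in\mathrm{OPT}(R_i)}\pi_i(S_j)$ total at most $32\,\mathbf C\log(2m)$. Since $\sum_i\sum_{j\in\mathrm{OPT}(R_i)}w_j\le\mathbf C$, the other terms total at most $64\,\mathbf C+D/4$. Hence $D\le L$.

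Initially, $\Phi\le\ln(1+e)<2$. Suppose that $x_j$ increases by $\Delta$, and imagine adding $j$ to $V$ with probability $1-e^{-\Delta}\le\Delta$. This preserves the expectation of every term inside the logarithm, and does not increase the expectation of $c(V)-c\cdot x$. By concavity, one of the two choices does not increase $\Phi$. ◀

**Proof of Theorem 3.** When a request arrives, its sets $Q_s$ are disjoint from $V$. Lemma 14 therefore gives
$$x(Q_s)\le|\sigma_s|\ln(8m)+2+\frac{c\cdot x}{L}.$$
The request increases $c\cdot x$ by $\frac14\sum_s\delta_s\,x(Q_s)$. Sum over all requests, using Lemma 4(c) and $\sum_s\delta_s\le2\pi(U)$. The final vector $x$ satisfies
$$c\cdot x\le\mathbf C+\frac{bD\ln(8m)}4+D+\frac{D}{2L}\,c\cdot x.$$
Since $D\le L$, we obtain $c\cdot x=O(\mathbf C\log^2m\log n)$.

The facilities with $x_j\ge1$ cost at most $c\cdot x$, and Lemma 14 gives $c(V)\le c\cdot x+2L$. Adding $2\mathcal H_nD$ proves the upper bound. The lower bound was proved in Section 5. ◀
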